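# Wild Bootstrap Confidence Bands in Nonparametric Regression With Only Two Moments

Claude

*Autonomous unpublished manuscript*

Eubank and Speckman conjectured that their confidence band for kernel regression remains valid when the errors have only a finite variance. We disprove the conjecture and find the exact tail condition. Our main result is that two moments do suffice if the band's width comes from a wild bootstrap whose multipliers are bounded, with mean 0 and second and third moments 1. For kernel-type smoothers with regular Lipschitz weights and negligible bias, and for confidence levels above an explicit threshold, the asymptotic coverage is at least nominal. This holds uniformly over independent, centered, nondegenerate errors with bounded variances. It requires no symmetry, no common distribution, and no Lindeberg condition. For periodic curves and equally spaced designs, the bandwidth may be cross-validated over a range of order $n^{-1/5}$. With normal or Rademacher multipliers, coverage can instead approach 0.

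KEY WORDS: Cross-validation; Heavy tails; Heteroscedasticity; Kernel estimators; Uniform coverage.

## 1. INTRODUCTION

The mean squared error of a kernel regression estimator depends on only two moments of the errors. The theory of simultaneous confidence bands for the same estimator has required more. In this article we show that a standard band, used without modification, needs only two.

Suppose that responses are observed at points $t_1,\dots,t_n$ of the $d$-dimensional unit cube or torus, with

$$y_r=\mu(t_r)+\varepsilon_r,\qquad r=1,\dots,n. \tag{1}$$

The errors are independent with mean 0, and their distributions may change with both $r$ and $n$. We consider estimators

$$\hat\mu(t)=m^{-1}\sum_{r=1}^n a_r(t)y_r,\qquad m=n\lambda^d, \tag{2}$$

where $\lambda$ is a bandwidth. The basic example is $a_r(t)=K((t-t_r)/\lambda)$ for a kernel $K$. Writing $\|\cdot\|$ for the supremum norm, we seek a data-based bound $\hat l_\alpha$ with

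$$\liminf_{n\to\infty}P(\|\hat\mu-\mu\|\le \hat l_\alpha)\ge1-\alpha. \tag{3}$$

To see why a variance bound alone makes (3) difficult, note that for normal errors the maximal stochastic error has order $(\log n/m)^{1/2}$. A single error of size $(m\log n)^{1/2}$ moves the estimator by that much. Much smaller errors also matter. The maximum is governed by local tail probabilities of order $\lambda^d$, and skewed errors of size $(m/\log n)^{1/2}$ can change these probabilities by a power of $n$. Bounded variances permit errors of both sizes, and of every size in between, in proportions that vary over the design. There is then no common limiting distribution from which to take a critical value.

Classical bands rest on the extreme value limit of Bickel and Rosenblatt (1973); see Stadtmüller (1986) for regression. Eubank and Speckman (1993) obtained such a band with a data-selected bandwidth and a bias correction. They assumed identically distributed errors with more than 19 moments and conjectured that a finite variance is enough. They also left heteroscedastic errors and random designs open.

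The wild bootstrap of Wu (1986) accommodates unequal variances. Liu (1988) and Mammen (1993) used multipliers with third moment 1 to improve its accuracy. Härdle and Marron (1991) and Neumann and Polzehl (1998) applied it to simultaneous inference about curves.

General results for bootstrapped maxima are due to Chernozhukov, Chetverikov, and Kato (2013, 2017), Deng and Zhang (2020), and Chernozhukov, Chetverikov, Kato, and Koike (2022). The closest to our work is Deng (2020), who obtained one-sided coverage bounds by matching third moments and slightly inflating the critical value. All of these results show that two distributions are close, and their bounds need not tend to 0 under a variance condition. Zhang and Wu (2017) and Kock and Preinerstorfer (2023) showed that normal approximations for maxima really do fail when there are too few moments.

Other approaches to heavy tails change the estimator or the approximating law. For simultaneous intervals for many means, Su (2026) obtained optimal widths by clipping the observations, given a bound on a standardized moment of order above two. Hill (2026) studied Fréchet approximations and a Rademacher bootstrap for heavy-tailed sums.

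We keep the ordinary estimator and the uninflated bootstrap quantile. Instead of approximating one distribution by another, we show that the bootstrap errs in the safe direction. Section 2 gives this result and a data-driven version. Section 3 settles the conjecture of Eubank and Speckman and examines the need for our conditions. Section 4 contains concluding remarks, and proofs are in the Appendix.

## 2. WILD BOOTSTRAP CONFIDENCE BANDS

Fix constants $A\ge1$ and $0<\kappa\le1$, and measure distances in the maximum norm. Apart from independence, we require of the errors only that

$$E\varepsilon_r=0,\qquad E\varepsilon_r^2\le A,\qquad E|\varepsilon_r|\ge1/A. \tag{4}$$

The last condition keeps the noise from vanishing. The design and weights are nonrandom and satisfy the following conditions.

- **(W1)** $n^\kappa\le m\le n^{1-\kappa}$, and no cube of side $\lambda$ contains more than $Am$ design points.
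- **(W2)** $1/A\le\|a_r\|\le A$, $|a_r(s)-a_r(t)|\le A|s-t|/\lambda$, and $a_r(t)=0$ for $|t-t_r|>\lambda$.
- **(W3)** For all $s,t$ and all real $\theta$, $\sum_r\{a_r(s)-\theta a_r(t)\}^2\ge A^{-1}m\min(1,|s-t|^2/\lambda^2)$.
- **(W4)** For every $t$ and every $\tau\in[1/\log n,1]$, at most $A\tau^\kappa m$ indices have $|a_r(t)|\le\tau$ without $a_r$ vanishing identically within distance $\tau\lambda$ of $t$.

Condition (W3) says that the weights change as the window moves. Condition (W4) says that few observations in a window have nearly zero weight.

The Appendix verifies these conditions for the periodic kernel estimator used below. It also verifies them, with probability tending to 1, for Nadaraya–Watson weights with the radial Epanechnikov kernel and an iid design whose density is bounded away from 0 and $\infty$ on the cube. Such random designs are covered by conditioning.

Let $\xi,\xi_1,\dots,\xi_n$ be iid bounded multipliers, independent of the data, with

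$$E\xi=0,\qquad E\xi^2=E\xi^3=1. \tag{5}$$

Define $\hat l_\alpha$ to be the conditional $1-\alpha$ quantile, given the data, of

$$\sup_t\Big|m^{-1}\sum_r a_r(t)\,\xi_r\{y_r-\hat\mu(t_r)\}\Big|. \tag{6}$$

Finally, set

$$\alpha_0=\begin{cases}P(|\xi|>1)&\text{if }P(\xi>2)>0,\\ P(\xi>1)^2&\text{otherwise.}\end{cases} \tag{7}$$

*Theorem 1.* Assume (4), (5), (W1)–(W4), and $\|E\hat\mu-\mu\|\le n^{-\kappa}$, and let $0<\alpha<\alpha_0$. The following statements hold uniformly over the designs, weights, curves, and error distributions satisfying these conditions.

(a) The band has at least nominal asymptotic coverage:

$$\liminf_{n\to\infty}P(\|\hat\mu-E\hat\mu\|\le\hat l_\alpha)\ge1-\alpha. \tag{8}$$

(b) Its half-width satisfies $\hat l_\alpha=O_p(\|\hat\mu-E\hat\mu\|)$.

(c) If also $E|\varepsilon_r|^p\le A$ for a fixed $p$ with $m^{p/2}\ge n^{1+\kappa}$, then the probability in (8) tends to $1-\alpha$.

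If $\sqrt m\,\|E\hat\mu-\mu\|\le n^{-\kappa}$, then $E\hat\mu$ may be replaced by $\mu$ in (a)–(c).

Mammen's two-point multiplier, with values $(1\pm\sqrt5)/2$, has $\alpha_0=(3-\sqrt5)/10\approx.0764$. The theorem therefore covers the usual 95% and 99% wild bootstrap bands. For lower confidence levels one can use the values $-3/2$, $0$, $5/2$ with probabilities $1/6$, $11/15$, $1/10$. This law satisfies (5) and has $\alpha_0=4/15$.

Part (b) shows that the coverage does not come from a band of needlessly large order. Part (c) shows that nothing is lost asymptotically when the tails are light enough.

The corresponding statement for a single point is false. Take a kernel estimator with $d=1$ and equally spaced design. Let $\varepsilon_r$ be a normal variable of small fixed variance plus $\sqrt m(I_r-1/m)$, where $I_r$ is Bernoulli with mean $1/m$. With limiting probability $e^{-2}$, all the $I_r$ in a given window vanish. The estimate is then off by many apparent standard errors, so the pointwise 95% bootstrap interval undercovers. This is the mechanism of Bahadur and Savage (1956). The simultaneous band escapes it because it must already allow for the worst of many windows.

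The source of the theorem is an elementary inequality. Under (5), every function $q$ with a convex second derivative satisfies

$$Eq(\xi x)\ge q(x)-xq'(0). \tag{9}$$

Thus multiplying a centered error by $\xi$ can only increase the expectation of $q$. Much of the proof consists of putting the local exceedance probabilities into a form to which (9) applies.

We now turn to the setting of Eubank and Speckman (1993). Let $t_r=r/n$ on the circle, and let $\mu$ be periodic, with $\mu''$ satisfying a Lipschitz condition of order $\nu\in(0,1]$. Let $K$ and $K^*$ be continuous on the line, zero outside $[-1,1]$, and twice continuously differentiable on $[-1,1]$. Their moments of orders $0,1,2$ are $1,0,2B_K$ with $B_K\neq0$, and $0,0,2$, respectively. We also require

$$\operatorname{Leb}\{u\in[-1,1]:|K(u)|\le\tau\}=O(\tau^\gamma)\quad\text{as }\tau\to0,\text{ for some }\gamma>0, \tag{10}$$

which holds for every polynomial kernel. Their estimator and bias correction are

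$$\mu_\lambda(t)=\frac1{n\lambda}\sum_r y_rK\Big(\frac{t-t_r}{\lambda}\Big),\qquad b_\lambda(t)=\frac{B_K}{n\lambda^{1/7}}\sum_r y_rK^*\Big(\frac{t-t_r}{\lambda^{5/7}}\Big). \tag{11}$$

For fixed $0<h_1<h_2$, let $\hat\lambda$ minimize the generalized cross-validation criterion

$$\mathrm{GCV}(\lambda)=\frac{n^{-1}\sum_r\{y_r-\mu_\lambda(t_r)\}^2}{\{1-K(0)/(n\lambda)\}^2} \tag{12}$$

over $[h_1n^{-1/5},h_2n^{-1/5}]$. Compute $\hat l_\alpha$ from (6) for the estimator $\mu_{\hat\lambda}$, holding $\hat\lambda$ fixed.

*Theorem 2.* In this setting, assume (5) and $0<\alpha<\alpha_0$. Then, uniformly over independent errors satisfying (4),

$$\liminf_{n\to\infty}P(\|\mu_{\hat\lambda}-b_{\hat\lambda}-\mu\|\le\hat l_\alpha)\ge1-\alpha. \tag{13}$$

The probability tends to $1-\alpha$ if the errors have uniformly bounded moments of some order $p>5/2$.

No convergence of $\hat\lambda$ is assumed. The bandwidth depends on $n^{-1}\sum\varepsilon_r^2$, which under (4) need not concentrate.

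## 3. NECESSITY OF THE CONDITIONS

We first show that the extreme value bound of Eubank and Speckman cannot replace $\hat l_\alpha$ in (13).

*Theorem 3.* Let the errors be iid with mean 0 and finite positive variance. Retain all the hypotheses of the theorem of Eubank and Speckman (1993) except its moment condition. Then their band has limiting coverage $1-\alpha$ for every $\alpha\in(0,1)$ if and only if

$$P(|\varepsilon_1|>x)=o\{x^{-5/2}(\log x)^{5/4}\}\quad\text{as }x\to\infty. \tag{14}$$

If the tail has exact order $x^{-p}$ with $2<p<5/2$, then the coverage tends to 0.

This failure is caused by the largest error, as in the examples of Zhang and Wu (2017). Since a wild bootstrap sees the largest error, one might expect any choice of multipliers to repair it. The next result shows otherwise.

*Theorem 4.* Consider the band obtained from (6) for the periodic estimator $\mu_\lambda$ in (11), with $K\ge0$, $\lambda=n^{-1/5}$, and $\mu=0$.

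(a) Let $\xi$ be sub-Gaussian with mean 0, variance 1, and $|E\xi^3|<1$. There is a fixed distribution with mean 0 and finite variance such that, for iid errors from it, the coverage has lower limit 0 for every $\alpha\in(0,1)$.

(b) For Mammen's multiplier and $\alpha>\alpha_0$, there are errors satisfying (4) with $A=2$ for which the coverage has upper limit at most $1-e^{-1}$.

(c) Under (5), if the variance bound in (4) is replaced by a bound on a moment of order $p\in[1,2)$, then the coverage can tend to 0.

Part (a) includes normal and Rademacher multipliers. Matching the third moment is usually regarded as a higher-order refinement, but under finite variance it affects whether the band covers at all. Part (b) shows that (7) is sharp for Mammen's law. Its 95% band is uniformly valid, whereas the limiting coverage of its 90% band can fall below 64%.

## 4. SUMMARY AND CONCLUSIONS

Finite variance is not enough for the extreme value band, or for wild bootstrap bands with normal or Rademacher multipliers. Under our conditions on the weights and the bias, bounded variances are enough for bounded multipliers that match three moments, provided that $\alpha<\alpha_0$. The errors may be skewed and arbitrarily heterogeneous within (4). In the periodic, equally spaced case, the band can be combined with cross-validation and bias correction.

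The results are asymptotic, and we have not studied finite-sample performance. They concern bands of constant width. We have not treated locally studentized bands, multipliers with $|E\xi^3|>1$, or the validity of unbounded multipliers.

## APPENDIX: PROOFS OF THE THEOREMS

We work along an arbitrary sequence of models satisfying the assumptions, which gives the uniformity. Throughout, $n$ is large, and $c,C$ are positive constants not depending on $n$. Let $P^*$ denote probability over the multipliers, and put

$$z=\sqrt{\log n},\quad e_r=\varepsilon_r/\sqrt m,\quad M=\max_r|e_r|,\quad T=\Big\|\sum a_re_r\Big\|,\quad T^*=\Big\|\sum a_r\xi_re_r\Big\|.$$

Conditions (W1)–(W3) give $cm\le\sum_r a_r(t)^2\le Cm$.

We use five published results. In the first three, the dimension is at most $n$, and the coordinates of the sum or normal vector have variances in $[c,C]$.

- **(F1)** For a sum of $n$ independent centered vectors with coordinates bounded by $\delta$, normal approximation over rectangles has error at most $C(\delta^2\log^7n)^{1/6}$ (Chernozhukov et al. 2017, prop. 2.1).
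- **(F2)** Centered normal laws whose covariances differ entrywise by at most $\delta$ differ on rectangles by at most $C\delta^{1/2}\log n$ (Chernozhukov et al. 2022, prop. 2.1).
- **(F3)** The largest coordinate of a normal vector with any mean lies in a given interval of length $\delta$ with probability at most $Cz\delta$ (Nazarov's inequality; Chernozhukov et al. 2017, lemma A.1).
- **(F4)** Suppose that each event $E_i$ is independent of the family of events outside a neighborhood $N_i\ni i$. Then $P(\bigcup E_i)$ differs from $1-\exp\{-\sum P(E_i)\}$ by at most $\sum_i\sum_{j\in N_i}P(E_i)P(E_j)+\sum_i\sum_{j\in N_i\setminus\{i\}}P(E_i\cap E_j)$ (Arratia, Goldstein, and Gordon 1989, thm. 1).
- **(F5)** If $Z$ is the supremum of a sum of independent centered processes bounded by $b$, and the sum has variance at most $\sigma^2$ at each point, then $\operatorname{var}Z\le8bEZ+2\sigma^2$ (Boucheron, Lugosi, and Massart 2013, chap. 11).

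### A.1 Reduction to a Model With a Normal Component

*Lemma 1.* Let $b$ range over a nonrandom family of vectors with $|b_r|\le C$ and $\sum|b_r|\le Cm$, having an $n^{-1}$-net of size $n^C$ in the maximum norm. Then $\sup_b|\sum b_re_r|$ and $\sup_b|\sum b_r\xi_re_r|$ are $O_p(z^2(1+M))$. Moreover, $M$ and $T^*$ are $O_p(1+T)$.

*Proof.* If $M>1$, condition on the index and value of the $e_r$ of largest modulus, breaking ties by index. Otherwise condition on $M\le1$. The remaining $e_r$ are independent, are bounded by $1+M$, and have means and second moments $O(1/m)$.

Bernstein's inequality on the net gives the first bound. It also gives $\sum b_r^2e_r^2=O_p(z^2(1+M)^2)$ uniformly on the net, so Hoeffding's inequality gives the second. At a point where the distinguished weight has modulus at least $1/A$, the other terms sum to $O_p(1)$. Hence $M\le AT+O_p(1)$.

Let $H$ be the conditional expected supremum norm of the centered sum of the remaining terms. Symmetrization and contraction give $T^*=O_p(H+1+M)$. By (F5), $H\le T+O_p(1+M+\sqrt{(1+M)H})$. Thus $H=O_p(1+T)$. ∎

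Take a grid with spacing of order $\lambda z^{-20}$. From now on a *point* is a grid location together with a sign, and the sign is included in $a_r(t)$. There are at most $n$ points.

Given independent variables $x_r$ with $Ex_r=0$ and $Ex_r^2\le A/m$, define

$$S(t)=G(t)+\sum_r a_r(t)x_r,\qquad S^*(t)=G^*(t)+\sum_r a_r(t)\xi_rx_r.$$

Here $G=\sum a_rg_r$, the $g_r$ are independent centered normal variables with variances in $[c/m,C/m]$, and $G^*$ is a copy of $G$. The objects $G,G^*,x$, and $(\xi_r)$ are independent. Put

$$W=\max_tS(t),\qquad W^\#=W+z^{-10}(1+W),\qquad F(u)=P(\max_tS^*(t)>u\mid x).$$

*Lemma 2.* There is such a model, with $x_r$ a function of $\varepsilon_r$, in which $T$ and $T^*$ differ by $O_p(z^{-15}(1+T))$ from variables $T_1$ and $T_1^*$ satisfying

$$\sup_u|P(T_1>u\mid x)-P(W>u\mid x)|=o(1),\qquad \sup_u|P^*(T_1^*>u)-F(u)|=o_p(1).$$

*Proof.* Lemma 1 bounds the effect of restricting to the grid. Put $\delta=z^{-30}$. Let $e_r'=e_r$ if $|e_r|\le\delta$. Otherwise draw $e_r'$ independently from the law of $e_r$ given $|e_r|\le\delta$. Let $x_r=Ee_r'$ in the first case and $x_r=e_r$ in the second.

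Then $x_r$ has the required moments and is independent of $\bar e_r=e_r'-Ee_r'$. By (4), $\operatorname{var}\bar e_r\in[c/m,C/m]$, and we give $g_r$ this variance. We have

$$e_r=x_r+\bar e_r-\bar e_r1(|e_r|>\delta).$$

The last term is centered, is bounded by $2\delta$, and has variance $O((m\delta)^{-2})$. By Bernstein's inequality it contributes $O_p(z^2\delta)$ to either maximum. Omit it to define $T_1$ and $T_1^*$.

The first assertion now follows from (F1), applied given $x$. For the second, apply (F1) under $P^*$. The covariances $\sum a_r(s)a_r(t)\bar e_r^2$ differ from their means by $O_p(z\delta)$ uniformly, so (F2) completes the proof. ∎

The main task is to prove that

$$\limsup_{n\to\infty}P(F(W^\#)\le\alpha)\le\alpha\qquad\text{for }0<\alpha<\alpha_0. \tag{A.1}$$

To see how this is used, suppose that a statistic and its bootstrap version satisfy

$$|\hat T-T|+|\hat T^*-T^*|=O_p(z^{-15}(1+T)). \tag{A.2}$$

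Fix $\alpha'\in(\alpha,\alpha_0)$. If $\hat T$ exceeds the $1-\alpha$ bootstrap quantile, then $P^*(\hat T^*>\hat T)\le\alpha$. Outside an event of probability $o(1)$, this implies $F(T_1+z^{-10}(1+T_1))\le\alpha'$. Given $x$, the last event says that $T_1$ lies in a half-line. By Lemma 2 and (A.1), its probability is at most $\alpha'+o(1)$. Hence (A.1) and (A.2) give asymptotic coverage at least $1-\alpha$.

### A.2 Comparisons at a Single Point

*Lemma 3.* Inequality (9) holds. There is also $p_0>0$ such that $P(\xi\ge1.6)$, $P(\xi\le-.6)$, and $P(\sum b_r\xi_r\ge0)$ are at least $p_0$, for all real $b_r$.

*Proof.* Write $q(x)-q(0)-xq'(0)=x^2Q(x)$, where $Q(x)=\int_0^1(1-s)q''(sx)\,ds$ is convex. Weighting the law of $\xi$ by $\xi^2$ gives a probability law with mean 1. Jensen's inequality therefore gives $E\xi^2Q(\xi x)\ge Q(x)$, which is (9).

The first two probability bounds follow from $E(\xi-1.6)(\xi+.6)^2=.024$ and $E(\xi+.6)(\xi-1.6)^2=-.064$. The third follows because a nondegenerate centered variable $X$ satisfies $P(X\ge0)\ge(EX^2)^2/(4EX^4)$. ∎

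The last bound gives a *deletion principle*. If terms selected as a function of $x$ are removed from a multiplier sum, then its upper tail probabilities increase by a factor of at most $1/p_0$.

*Lemma 4.* Let $R=g+\sum Y_r$ and $R^*=g+\sum\xi_rY_r$, with all the variables independent and $g$ centered normal. Suppose that $Y_r\le b$ for a number $b\ge1/z$, that $EY_r\le0$ and $EY_r^2\le C/m$, and that $Eg^2+\sum EY_r^2\le C$. Then

$$P(R>u)\le\frac{C}{ub}\,P(R>u-3b),\qquad u\ge b, \tag{A.3}$$

$$P(R>u+2b)\le z^{16}P(R^*>u)+n^{-10},\qquad u\ge0. \tag{A.4}$$

*Proof.* Let $f$ rise linearly from 0 at $u-b$ to 1 at $u$ and be constant elsewhere. Then $uP(R>u)\le ERf(R)$. Since $EY_r\le0$, expressing a covariance through an independent copy of $Y_r$ gives

$$EY_rf(R)\le b^{-1}EY_r^2\,P(R-Y_r>u-2b)\le2b^{-1}EY_r^2\,P(R>u-3b).$$

The second step uses $P(Y_r\ge-b)\ge1/2$. Normal integration by parts gives $Egf(R)\le b^{-1}Eg^2P(R>u-b)$. Summing proves (A.3).

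For (A.4) we compare truncated third powers, a device of Eaton (1974) and Pinelis (1994). Put $B=\max(b,C/b)\le Cz^2b$ and $Y_r'=Y_r1(Y_r\ge-B)\ge Y_r$. The numbers $\nu_r=(EY_r')_+$ have sum at most $b$. For $\phi(v)=(v-u-b)_+^3$, inequality (9) and the convexity of $\phi$ and $\phi'$ give

$$E\phi(v+Y_r')\le E\phi(v+\xi_rY_r')+\nu_r\phi'(v)\le E\phi(v+\xi_rY_r'+\nu_r).$$

Replacing the terms one at a time yields $b^3P(R>u+2b)\le E(X-u)_+^3$, where $X=g+\sum\xi_rY_r'$.

Bernstein's inequality gives $P(X>sB)\le2e^{-cs}$ for $s\ge1$. Splitting the expectation at $X=z^3B$ bounds $P(R>u+2b)$ by $Cz^{15}P(X>u)+n^{-10}$. The deletion principle now gives (A.4). ∎

### A.3 Exceedances Involving Large Terms

Partition the domain into cubes, called *blocks*, with side between $\lambda/2$ and $\lambda$. Fix a large constant $\Lambda$. By continuity we can choose $u_0$ so that

$$\sum_{\mathcal B}P(\max_{t\in\mathcal B}S^*(t)>u_0)=\Lambda.$$

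There are at least $n^\kappa$ blocks. By the deletion principle each contributes at least $p_0\Phi(-Cu_0)$, where $\Phi$ is the standard normal distribution function. Each block has $O(z^{20d})$ points. The blocks also fall into a bounded number of classes, within each of which they are independent. These facts and Markov's inequality give

$$u_0\ge cz,\qquad \sum_tP(S^*(t)>u_0)\le z^{20d+1},\qquad P(F(u_0)\le\alpha)\le\frac{e^{-c_d\Lambda}}{1-\alpha}, \tag{A.5}$$

where $c_d>0$ depends only on $d$. Put

$$u_1=(1-2z^{-10})u_0,\qquad\omega=z^{\kappa/100},\qquad\delta_1=\omega/z,\qquad\delta_2=\omega^4/z.$$

Note that $W^\#>u_0$ implies $W>u_1$.

If $P(\xi>2)>0$, let $k_0=1$ and choose $\zeta>2$ with $P(\xi\ge\zeta)>0$. Otherwise let $k_0=2$ and $\zeta=1.6$. Choose $\eta\in(0,1/4)$ with

$$\zeta(1-2\eta)k_0/(k_0+1)>1, \tag{A.6}$$

and fix a large integer $k$, to be specified in Lemma 6.

At a point $t$ write $Y_r=a_r(t)x_r$. Among the $Y_r$ exceeding $\delta_1/k$, take the $k$ largest, or all of them if there are fewer than $k$. Break ties by index. Let $I(t)$ be their index set and $J(t)$ their sum. The next three lemmas treat three ranges of $J(t)$.

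*Lemma 5.* For $\alpha<\alpha_0$, the probability that $F(W^\#)\le\alpha$ and $W$ is attained at a point with $J(t)>(1-\eta)u_0$ tends to 0.

*Proof.* Call $r$ *large* if $|x_r|\ge\eta u_0/(Ak)$. For a given block, let $\mathcal J$ be the set of large indices whose weights do not vanish on it. Call the block *loaded* if $\zeta\sum_{r\in I}a_r(t)x_r>u_0$ for one of its points and some $I\subset\mathcal J$ with $|I|\le k$.

Given $x$, a loaded block has a bootstrap exceedance of $u_0$ with probability at least $P(\xi\ge\zeta)^kp_0/2$. The expected number of loaded blocks is therefore bounded.

By independence, the probability that a block stays loaded after some member of $\mathcal J$ is removed is at most

$$\sum_rP(r\in\mathcal J)\,P(\text{loaded})\le Cu_0^{-2}P(\text{loaded}).$$

With probability tending to 1 there is no such block.

Now condition on $\mathcal J$ and the corresponding values. The other relevant $x_r$ are independent, with means and second moments $O(1/m)$. Their sum of squares has bounded expectation. By symmetrization, the maximum modulus over the block of their contribution to $S$, together with $G$, has expectation $O(\sqrt{\log z})$. Hence, with probability tending to 1, both quantities are at most $\sqrt{u_0}$ in every loaded block.

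Suppose that these events occur and that $J(t)>(1-\eta)u_0$ at the maximizing point. The large members of $I(t)$ have sum $J'>(1-2\eta)u_0$, so the block is loaded. We must have $\mathcal J\subset I(t)$ and $|\mathcal J|\le k_0$. Otherwise the block would stay loaded after removing an index outside $I(t)$ or, by (A.6), the smallest term.

It follows that $W^\#=(1+o(1))J'$. Also $S^*(t)=\sum_{\mathcal J}\xi_rY_r+o_p(J')$ conditionally on $x$, where the sum has at most $k_0$ terms and each $Y_r$ in it is positive. Points carry both signs, so (7) gives $F(W^\#)\ge\alpha_0-o(1)>\alpha$. ∎

*Lemma 6.* If $k$ is large enough, then with probability tending to 1 no point has $S(t)>u_1$ and $\delta_1<J(t)\le(1-\eta)u_0$.

*Proof.* Condition on $I(t)$ and its values, and put $J=J(t)$ and $b=J/k$. The other $Y_r$ are independent. Each is conditioned to lie below a threshold between $\delta_1/k$ and $b$, an event of probability at least $1/2$. Their means are nonpositive, so Lemma 4 applies to $R=S(t)-J$.

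Let $u=u_1-J\ge\eta u_0/2$. At levels above $u/2$, the factor in (A.3) is at most $C/\omega$, where $C$ may depend on $k$. If $J<6z^{-10}u_0$, then $\lceil z^3\rceil$ applications of (A.3) give $P(R>u)\le n^{-10}$.

Otherwise apply (A.3) $j=\lfloor\eta k/12\rfloor-1$ times and then apply (A.4). The level falls by at most $\eta J/4\le u/2$, so

$$P(R>u)\le(C/\omega)^jz^{16}P(R^*>u-J/4)+n^{-10}.$$

With probability at least $p_0^k$, independently of $R^*$, all the multipliers in $I(t)$ are at least 1.6. In that case $R^*>u-J/4$ implies $S^*(t)>u_1+.35J\ge u_0$.

After removing the conditioning, the event in the lemma has probability at most $C\omega^{-j}z^{16}P(S^*(t)>u_0)+n^{-10}$ at $t$. Choose $k$ so that $j\kappa/100>20d+17$, and sum using (A.5). ∎

Put $\pi(t)=\sum_rP(|a_r(t)x_r|>\delta_2)$. Let $\mathcal L=\{t:\pi(t)\le e^{-\omega^2}\}$ if $u_0\le z^4$, and let $\mathcal L$ be empty otherwise. Call $r$ *flagged* if $|a_r(s)x_r|>\delta_2$ for some $s\in\mathcal L$. Only $z^C$ points lie within $2\lambda$ of any $t$, so

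$$\sum_{r:a_r(t)\ne0}P(r\text{ flagged})\le z^Ce^{-\omega^2}. \tag{A.7}$$

*Lemma 7.* With probability tending to 1, every point with $S(t)>u_1$ and $J(t)\le\delta_1$ belongs to $\mathcal L$ and has $a_r(t)=0$ for all flagged $r$.

*Proof.* Let $E_t=\{S(t)>u_1,\ J(t)\le\delta_1\}$. On this event every $Y_r\le\delta_1$, so $S(t)$ equals $R=G(t)+\sum Y_r1(Y_r\le\delta_1)$. Lemma 4 applies to $R$ with $b=\delta_1$. If $u_0>z^4$, then iterating (A.3) gives $P(E_t)\le n^{-10}$.

We may thus assume that $u_0\le z^4$. Let a superscript $(r)$ denote omission of the $r$th term. For every $r$, the event $E_t$ implies $R^{(r)}>u_0-2\delta_1$.

Suppose first that $t\notin\mathcal L$. Apply (A.3) $\lfloor\omega^3/10\rfloor$ times, followed by (A.4) and the deletion principle. For every $r$ this gives

$$P(E_t)\le e^{-\omega^3}P(S^{*(r)}(t)>u_0-.6\delta_2)+n^{-10}.$$

When $|Y_r|>\delta_2$, we have $\xi_rY_r\ge.6\delta_2$ with probability at least $p_0$. Multiply the last display by $P(|Y_r|>\delta_2)$ and sum over $r$. With $N=\#\{r:|Y_r|>\delta_2\}$, we obtain

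$$\pi(t)\{P(E_t)-n^{-10}\}\le Ce^{-\omega^3}E[N\,1(S^*(t)>u_0)]\le Ce^{-\omega^3}\{z^3P(S^*(t)>u_0)+n^{-10}\}.$$

The last step uses $EN\le z^2$ and Chernoff's bound. Since $\pi(t)>e^{-\omega^2}$, (A.5) gives $\sum_{t\notin\mathcal L}P(E_t)\to0$.

For $t\in\mathcal L$, independence, (A.4), and deletion give

$$P(E_t,\ r\text{ flagged})\le P(r\text{ flagged})\{Cz^{16}P(S^*(t)>u_0-4\delta_1)+n^{-10}\}.$$

The normal component of $S^*(t)$ implies $P(S^*(t)>u_0-4\delta_1)\le e^{C\omega}P(S^*(t)>u_0)+n^{-10}$, because $\Phi(v+\delta)\le e^{Cz\delta}\Phi(v)+n^{-10}$ for all $v$ and $0\le\delta\le1$. Summing with (A.7) and (A.5) completes the proof. ∎

### A.4 Exceedances Made of Small Terms

So far we could afford to lose powers of $z$. The remaining case includes normal errors, and only a factor $1+o(1)$ may be lost.

*Lemma 8.* Consider any model of Section A.1 in which $|a_r(t)x_r|\le2\delta_2$ for all $r$ and all $t$ in a set $\mathcal L$. If $v\ge cz$ and $\sum_{t\in\mathcal L}P(S^*(t)>v)\le z^C$, then

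$$P(\max_{\mathcal L}S^*>v\mid x)\ge P(\max_{\mathcal L}S>v)-o_p(1).$$

*Proof.* Put $U=z/\omega^5$, $\rho=\omega^7/z$, and $\beta=z\omega$. Lay down cubes with side of order $\rho\lambda$, separated by corridors with width of order $\rho\lambda/\omega$. By averaging over translations, we can place them so that the maximizer of $S$ over $\mathcal L$ lies in a corridor with probability $O(1/\omega)$.

A *cell* $Q$ consists of the points of $\mathcal L$ with one sign in one cube. Let $E_Q=\{\max_QS>v\}$ and $E_Q^*=\{\max_QS^*>v\}$. The first two steps prove that, uniformly in $Q$,

$$P(E_Q)\le(1+o(1))P(E_Q^*)+n^{-10}. \tag{A.8}$$

*Step 1: A smooth form of the exceedance probability.* Fix $t_0\in Q$. Write $G(t)=Zb(t)+G_0(t)$, where $Z$ is the standardized value of $G(t_0)$ and is independent of $G_0$. On $Q$, the function $b$ lies in $[c,C]$ and varies by at most $C\rho$. Put

$$y(t)=\Big\{G_0(t)+\sum_r a_r(t)x_r-v\Big\}\Big/b(t),\qquad f=\max_Qy.$$

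Define $f^*$ in the same way with $\xi_rx_r$ in place of $x_r$. Then $P(E_Q)=E\Phi(f)$ and $P(E_Q^*)=E\Phi(f^*)$.

Let $\psi=\log\Phi$ on $[-5z,-U]$, and extend it by setting $\psi''=\chi(\log\Phi)''$. Here $\chi$ is a smooth cutoff with values in $[0,1]$ and bounded derivatives, equal to 1 on that interval and to 0 beyond distance 1 from it. Then $\Psi=e^\psi\ge\Phi$, and

$$U/2\le\psi'\le6z,\qquad-1\le\psi''\le0,\qquad|\psi'''|+|\psi''''|\le C.$$

Also $\psi'\le2U$ to the right of $-U$.

Since $1/\delta_2=\omega U$, iterating (A.3) at each point of $Q$ gives, for $s\ge0$,

$$P(f^*>-2U+s)\le z^Ce^{-c\omega Us}P(f^*>-2U)\le z^Ce^{3U^2-c\omega Us}E\Phi(f^*). \tag{A.9}$$

For $s\ge U$ we have $\Psi(-2U+s)\le e^{2Us}$. Thus the event $f^*>-U$ contributes $o(1)E\Phi(f^*)$ to $E\Psi(f^*)$. The event $f^*<-5z$ contributes at most $n^{-12}$. It therefore suffices to prove $E\Psi(f)\le(1+o(1))E\Psi(f^*)$.

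As in Chatterjee (2005) and Chernozhukov et al. (2013), replace the maximum by $f_\beta(y)=\beta^{-1}\log\sum_{t\in Q}e^{\beta y(t)}$. This changes $f$ by $O(\beta^{-1}\log z)$, and so changes $\Psi(f)$ by a factor $1+o(1)$.

*Step 2: Inserting the multipliers.* We replace $x_r$ by $\xi_rx_r$ one index at a time. Hold everything else fixed, let $y_0$ be the current value of $y$ without its $r$th term, and put

$$h=a_r/b,\qquad g(s)=f_\beta(y_0+sh),\qquad\ell=\psi\circ g,\qquad q=e^\ell.$$

The function $g$ is convex, and $g'$ is a weighted average of $h$ over $Q$. For $j=2,3,4$, the derivative $g^{(j)}$ is $\beta^{j-1}$ times the $j$th cumulant of $h$ under the same weights. Thus $|g^{(j)}|\le C\beta^{j-1}\rho^j$, and consequently $|\ell^{(j)}|\le C\omega^{8j}$. It follows that

$$q''''=q\{(\ell')^4+6(\ell')^2\ell''+3(\ell'')^2+4\ell'\ell'''+\ell''''\}$$

is nonnegative wherever $|\ell'|$ exceeds a sufficiently large multiple of $\omega^8$.

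Let $\tau=\omega^{14}/z$. If $|a_r(t_0)|>\tau$, then $h$ has constant sign on $Q$ and modulus at least $c\tau$. Hence $|\ell'|\ge cU\tau=c\omega^9$ everywhere, and $q''$ is convex. By (9), $Eq(x_r)\le Eq(\xi_rx_r)$, with no loss.

If $|a_r(t_0)|\le\tau$, then $|\ell'|\le L=C\omega^{14}$. We claim that every possible value $s$ of $x_r$ satisfies

$$q(s)-sq'(0)\le Eq(\xi s)+CL^2s^2q(0). \tag{A.10}$$

For $L|s|\le1$ this is Taylor's theorem. For $L|s|>1$ we have $|sq'(0)|\le L^2s^2q(0)$, so we need only consider $q(s)>C_1q(0)$ with $C_1$ a large constant.

In that case $\Delta=g(s)-g(0)$ lies in $(0,C\delta_2]$. When $\xi\ge1.6$, convexity gives $g(\xi s)\ge g(0)+1.6\Delta$. Since $-1\le\psi''\le0$, we then have

$$\ell(\xi s)-\ell(0)\ge1.6\{\ell(s)-\ell(0)\}-2.$$

Thus $Eq(\xi s)\ge p_0e^{-2}C_1^{.6}q(s)\ge q(s)$, which proves (A.10).

Because $P(L|x_r|\le1)\ge1/2$, we also have $q(0)\le CEq(\xi_rx_r)$. Such an index therefore costs a factor of at most $1+CL^2/m$. By (W4), at most $A\tau^\kappa m$ of these indices have weights that do not vanish on $Q$. Since $L^2\tau^\kappa\le C\omega^{-58}$, the product of the factors tends to 1. This proves (A.8).

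*Step 3: Two cells.* For points $s,t$ in different cells, the correlation $\varrho$ of $G(s)$ and $G(t)$ is at most $1-c\omega^{12}/z^2$. For different cubes this follows from (W3), and for opposite signs in one cube the correlation is negative.

Given $x$, let $u_s$ and $u_t$ be the standardized thresholds that $G(s)$ and $G(t)$ must exceed. If $u=\min(u_s,u_t)\ge U$, then the probability that both are exceeded is at most

$$\Phi\big(-u\sqrt{2/(1+\varrho)}\big)\le e^{-c\omega^2}\Phi(-u).$$

The argument for (A.9) gives $P(u_t<U)\le e^{-U^2}P(S(t)>v)$. Therefore

$$P(S(s)>v,\ S(t)>v)\le2e^{-c\omega^2}\{P(S(s)>v)+P(S(t)>v)\}. \tag{A.11}$$

The same bound holds for $S^*$, by conditioning on the multipliers as well.

*Step 4: Conditioning on the data.* Put $p_Q=P(E_Q^*\mid x)$. By Bernstein's inequality, $\sum_r a_r(t)^2x_r^2\le\omega^9$ throughout $\mathcal L$, except on an event of probability at most $n^{-10}$. Off that event, Hoeffding's inequality gives $p_Q\le e^{-z}$. As $\sum Ep_Q\le z^C$, we obtain $\sum Ep_Q^2\le z^Ce^{-z}+n^{-9}$.

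Call two cells neighbors if they lie within $2\lambda$ of each other. Each cell has at most $z^C$ neighbors, so $\operatorname{var}\sum p_Q\to0$. Apply (F4) to the $E_Q^*$ given $x$. The bound on $\sum Ep_Q^2$ and (A.11) show that both error terms have expectation $o(1)$. Hence

$$P\Big(\bigcup E_Q^*\;\Big|\;x\Big)=1-\exp\Big(-\sum Ep_Q\Big)+o_p(1).$$

By (A.8) and (A.11), the error terms in (F4) for the events $E_Q$ also tend to 0. Using (A.8) again gives $P(\bigcup E_Q)\le1-\exp(-\sum Ep_Q)+o(1)$, and the lemma follows. ∎

*Proof of (A.1).* If $\mathcal L$ is empty, then (A.5) and Lemmas 5–7 bound the probability in (A.1) by $e^{-c_d\Lambda}/(1-\alpha)+o(1)$. Assume now that it is not empty, so that $u_0\le z^4$.

Let $\tilde x_r$ be $x_r1(r\text{ not flagged})$ minus its mean. Form $\tilde S$ and $\tilde S^*$ from these variables, and let $\tilde W=\max_{\mathcal L}\tilde S$. By (A.7) and the Cauchy–Schwarz inequality, the centering moves either sum by at most $e^{-\omega^2/3}$.

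Fix $\alpha'\in(\alpha,1)$. Let $v$ be the smallest number with $v\ge u_0+z^{-6}$ and $P(\tilde W>v)\le\alpha'$. Bernstein's inequality gives $v\le z^4+1$. We claim that

$$P(F(v-z^{-6})\le\alpha)\le e^{-c_d\Lambda}/(1-\alpha)+o(1). \tag{A.12}$$

If $v=u_0+z^{-6}$, this is (A.5). Otherwise $P(\tilde W>v)=\alpha'$. Deletion and (A.5) show that Lemma 8 applies to $\tilde x$, so $P(\max_{\mathcal L}\tilde S^*>v\mid x)\ge\alpha'-o_p(1)$.

At a point with no flagged term, $\tilde S^*(t)>v$ implies $S^*(t)>v-z^{-6}$. By independence, deletion, and (A.7), the probability of an exceedance of $\tilde S^*$ at a point with a flagged term is at most

$$z^Ce^{-\omega^2}\sum_tP(S^*(t)>u_0)=o(1).$$

Thus $F(v-z^{-6})\ge\alpha'-o_p(1)$, which proves (A.12).

Outside the event in (A.12), the inequality $F(W^\#)\le\alpha$ forces $W^\#>v-z^{-6}$. Hence $W>u_1$ and $W>v-z^{-5}$. Lemmas 5–7 then give $\tilde W>v-2z^{-5}$, outside an event of probability $o(1)$. By (F3), this has probability at most $\alpha'+o(1)$. Let $n\to\infty$, then $\Lambda\to\infty$ and $\alpha'\downarrow\alpha$. ∎

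### A.5 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* We have $T=\sqrt m\|\hat\mu-E\hat\mu\|$. The residuals differ from the errors by at most $n^{-\kappa}+T/\sqrt m$. By Hoeffding's inequality on a fine grid, $\sqrt m$ times (6) differs from $T^*$ by $O_p(z(n^{-\kappa}+T/\sqrt m))$. Thus (A.2) holds, which proves (a). It continues to hold with $\mu$ in place of $E\hat\mu$ under the stronger bias condition.

Given $x$, the variable $W$ dominates the moduli of at least $cn^\kappa$ independent normal variables with variances at least $c$. By Lemma 2, $T\to\infty$ in probability. Part (b) now follows from Lemma 1.

Under the assumption in (c), all $|e_r|\le z^{-30}$ with probability tending to 1, and $m\max_r|Ee_r'|$ is bounded by a negative power of $n$. Lemma 2 and (F3) show that the law of the statistic and its bootstrap law are both within $o_p(1)$ of the law of $\max G$ in Kolmogorov distance. This law is continuous, so (c) follows. ∎

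*The weight conditions.* For the periodic kernel weights, (W1) and (W2) are immediate, and (W4) follows from (10) and the Lipschitz property. For (W3), put $\delta=(s-t)/\lambda$. When $\delta$ is small, the difference quotients $\{a_r(s)-a_r(t)\}/\delta$ are close in normalized mean square to the values of $K'$, which is nonzero and orthogonal to $K$. When $|\delta|$ is bounded below, use Riemann sums, compactness, and the fact that $K$ is not proportional to a nontrivial translate of itself.

For the Nadaraya–Watson example, let $K(u)=(1-\sum u_j^2)_+$ and $n^\kappa\le m\le n^{1-\kappa}$. With probability tending to 1, every subcube of side $\lambda/\log n$ contains a number of design points comparable to $n$ times its volume. This gives (W1), (W2), and (W4). The normalization affects (W3) only by constants. For small $\delta$, the function $K(u+\delta)-\theta K(u)$ is a quadratic polynomial near the origin with linear coefficient $-2\delta$, so (W3) follows from the equivalence of norms on quadratics. For $|\delta|$ bounded below it follows by compactness, since the two kernels peak at different points of the cube.

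*Proof of Theorem 2.* Below, $\theta$ denotes a positive constant. Write $\lambda=hn^{-1/5}$ and $s_n^2=n^{-1}\sum\varepsilon_r^2$. We use the usual decomposition of the criterion (cf. Härdle, Hall, and Marron 1988).

We have $\mathrm{GCV}(\lambda)=n^{-1}y^TD^TDy$, where $D$ is a circulant matrix with unit diagonal. Every diagonal entry of $D^TD$ equals $1+\int K^2/(n\lambda)+O(m^{-2})$. Each row has $O(m)$ other nonzero entries, and these entries and their $h$-derivatives are $O(1/m)$. By Taylor expansion, $D\mu=-\lambda^2B_K\mu''+O(\lambda^{2+\nu})$ at the design points, and its $h$-derivative is $O(\lambda^2)$.

It follows that the linear and off-diagonal quadratic terms of $n^{4/5}\mathrm{GCV}$, and their $h$-derivatives, have mean 0 and standard deviation $O(n^{-1/10})$. This uses only second moments. Since $\sup|f|\le|f(h_1)|+\int|f'|$, we obtain, uniformly in $h$,

$$n^{4/5}\{\mathrm{GCV}(\lambda)-s_n^2\}=\frac{s_n^2}{h}\int K^2+h^4B_K^2\int(\mu'')^2+O_p(n^{-\theta}). \tag{A.13}$$

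Next consider the bias correction. Uniformly over the bandwidth interval, Taylor expansion gives $\sqrt m\|E\mu_\lambda-Eb_\lambda-\mu\|=O(n^{-\nu/7})$. The coefficients of the $e_r$ in $\sqrt m(b_\lambda-Eb_\lambda)$ are $O(n^{-6/35})$, and $O(mn^{2/35})$ of them are nonzero at each $t$. By Lemma 1, this term is $O_p(n^{-\theta}(1+M))$ uniformly in $t$ and $\lambda$.

We now distinguish two events. On $\{\max|\varepsilon_r|\le n^{.48}\}$, Chebyshev's inequality shows that $s_n^2$ is within $O_p(n^{-.02})$ of

$$\sigma_n^2=n^{-1}\sum E\varepsilon_r^21(|\varepsilon_r|\le n^{.48})\in[c,C].$$

With $\sigma_n^2$ in place of $s_n^2$, the main term of (A.13) has second derivative bounded below. Thus $\hat\lambda/\lambda_n-1=O_p(n^{-\theta})$ on this event, for a nonrandom $\lambda_n$. Lemma 1, applied to the differences of the weights, gives (A.2) there, with $T$ and $T^*$ computed at $\lambda_n$. The probability that this event occurs and the band fails is therefore at most $\alpha+o(1)$.

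On the complementary event, $M\ge cn^{.08}$. The expected number of pairs of errors exceeding $n^{.47}$ in modulus and lying within $4h_2n^{-1/5}$ of each other is $O(n^{-.08})$. By Bernstein's inequality, the smaller errors contribute $O_p(z^2n^{.07})=o_p(M)$, uniformly in $t$ and $\lambda$, with or without multipliers.

Let $r$ index the largest error, and put $H=\|K\||\varepsilon_r|/(n\hat\lambda)$. The maximal estimation error is then $(1+o_p(1))H$, while (6) is at least $(|\xi_r|-o_p(1))H$. Since $P(|\xi|>1)\ge\alpha_0>\alpha$, the probability that this event occurs and the band fails tends to 0. This proves (13).

With more than $5/2$ bounded moments, the second event has probability $o(1)$, and the proof of Theorem 1(c) gives exact coverage. ∎

### A.6 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The hypotheses include $\hat\lambda/\lambda_0-1=O_p(n^{-1/10})$ for a nonrandom $\lambda_0$ of order $n^{-1/5}$. The bounds just used show that the scaled maximal error is $T+O_p(n^{-\theta}(1+T))$, with $T$ computed at $\lambda_0$. The scaled half-width is nonrandom up to $O_p(n^{-\theta})$, and it is asymptotic to $C_0z$ with $C_0$ independent of $\alpha$. Neither these bounds nor Lemma 2 use (10).

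If (14) fails, then $\limsup nP(|e_1|>C_1z)>0$ for every fixed $C_1$. Take $C_1>2AC_0$ and recall that $T\ge M/A-O_p(1)$. Along a subsequence, the noncoverage probability stays above a positive number independent of $\alpha$. The conclusion therefore fails for small $\alpha$. For a tail of order $x^{-p}$ with $p<5/2$, we have $M/z\to\infty$ in probability, so the coverage tends to 0.

Conversely, assume (14). Then $M=o_p(z)$, and only $O_p(z^C)$ indices have $|e_r|>z^{-30}$. With probability tending to 1, their design points are more than $4\lambda_0$ apart. In their windows $G=O_p(\sqrt{\log z})$, so both $S$ and $G$ are $o_p(z)$ there, whereas $\max G\ge cz$ with probability tending to 1.

Since $E|\varepsilon_1|^{2.4}<\infty$, both $mEe_r'$ and $m\operatorname{var}g_r-E\varepsilon_1^2$ are $O(n^{-\theta})$. Thus $W=\max G+O_p(n^{-\theta})$. By Lemma 2 and (F3), the limiting coverage is the same as for normal errors, to which the theorem of Eubank and Speckman applies. ∎

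*Proof of Theorem 4.* (a) Let $\varepsilon^0$ be a fixed bounded centered variable with variance $\sigma_0^2>0$, and fix $v,\eta>0$. At sample size $n$, consider iid errors distributed as

$$\varepsilon^0+w(I-\pi),\qquad w=\eta\sqrt m/z,\qquad\pi=v/w^2, \tag{A.14}$$

where $I$ is an independent Bernoulli variable with mean $\pi$. Uniformly in $t$, the quantity $z^{-2}\log E\exp\{sz\sum a_r(t)e_r\}$ converges to

$$\Gamma(s)=\tfrac12s^2\sigma_0^2\int K^2+v\eta^{-2}\int(e^{s\eta K}-1-s\eta K).$$

For the multiplier sum, the limit $\Gamma^*$ has $Ee^{s\eta K\xi}-1$ in the last integral.

Put $Q=\inf_{s>0}\{1/5+\Gamma(s)\}/s$, and define $Q_\pm^*$ in the same way from $\Gamma^*(\pm s)$. The Gärtner–Ellis lower bound, applied to order $n^{1/5}$ disjoint windows, gives $T\ge(Q-o_p(1))z$. Chernoff's bound on the grid gives $T^*\le(\max Q_\pm^*+o_p(1))z$. Here we use the first assertion of Lemma 1, whose proof also covers sub-Gaussian multipliers.

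As $\eta\to0$, the functions $\Gamma$ and $\Gamma^*$ have the same quadratic term. Their cubic terms are $\eta vs^3\int K^3/6$ and $E\xi^3$ times this quantity, with remainders $O(\eta^2)$ on compact sets. Hence, for some $Q_0,Q_1>0$,

$$Q=Q_0+Q_1\eta+o(\eta),\qquad Q_\pm^*=Q_0\pm Q_1\eta E\xi^3+o(\eta).$$

For small fixed $\eta$ we thus have $Q>\max Q_\pm^*$.

To obtain one fixed distribution, begin with a random sign and add independent terms $w_j(I_j-\pi_j)$ successively. At stage $j$, use (A.14) with $v=2^{-j}$ and with $\varepsilon^0$ equal to the sum constructed so far. Choose $\eta$ as above. Then choose $n_j$ so large that

$$P(T>c_j+1,\ T^*<c_j-1)\ge1-1/j$$

for some $c_j\le C\sqrt{\log n_j}$, and also $n_{j-1}(\pi_j+w_j\pi_j)\le2^{-j}$.

The series converges in mean square. At sample size $n_j$, the later terms change every error by at most $1/n_j$, except with probability at most $2^{-j}$. Using residuals changes $T^*$ by $O_p(zT/\sqrt m)$. The coverage therefore tends to 0 along $n_j$.

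(b) Start with standard normal errors. Choose $\lceil2z^{10}\rceil$ runs of $\lfloor m/z\rfloor$ consecutive design points, with the runs more than $4\lambda$ apart. At each of these points add an independent term $\sqrt mz^2(I_r-\pi)$, where $I_r$ is Bernoulli with mean $\pi=1/(mz^4)$. Then (4) holds with $A=2$.

The number of successes in a run has mean asymptotic to $z^{-5}$. With probability tending to $e^{-1}$, exactly one run has two successes and none has more. On that event $T=(2\|K\|+o_p(1))z^2$. The scaled bootstrap maximum is at most $(1.62\|K\|+o_p(1))z^2$ unless both multipliers of that pair are positive. This exception has probability $\alpha_0<\alpha$, so the band fails with limiting probability at least $e^{-1}$.

(c) To standard normal errors, add $\pi^{-1/p}(I_r-\pi)$ at $\lfloor m\rfloor$ consecutive design points, now with $\pi=1/(mz)$. The $p$th moments are bounded, and with probability tending to 1 all the $I_r$ vanish. Then $T\ge c\sqrt m(mz)^{1/p-1}-O_p(1)$, which is of larger order than $z$. The residuals differ from the normal variables by $O_p(1)$ uniformly, so $\sqrt m\,\hat l_\alpha=O_p(z)$. The coverage tends to 0. ∎
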